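# How Many Resamples Does It Take to Train on a Bootstrap Quantile?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ATDU method of Tian et al. handles distribution shift by drawing $B$ bootstrap resamples of $n$ training points, reweighting each toward the test covariates, and minimizing a quantile of the $B$ losses. Its analysis lets $B\to\infty$, whereas its experiments use $B=40$. We ask how large $B$ must be for the trained model to resemble the $B=\infty$ model, and we find a phase transition at $B\asymp\sqrt n$. Below it, the output is the fit to a single resample, which doubles the asymptotic excess risk in regression with symmetric noise. At the transition, the limit law is determined by a Poisson arrangement of hyperplanes. Above it, the Monte Carlo error has order $(nB)^{-1/3}$. We also determine the effect of dimension on the limit law and give a simple repair. The same proof yields the limit laws of the median-of-means risk minimizer.

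## 1 Introduction

A model trained on one distribution often performs worse on another. When unlabelled test data are available, the training sample can be reweighted toward them, but the reweighted loss remains uncertain. Tian et al. address this with ATDU (Against Test Data Uncertainty). They reweight $B$ bootstrap resamples by empirical likelihood, obtain losses $L_1,\dots,L_B$, and solve
$$\min_\theta L_{(k)}(\theta),\qquad k=\lceil\alpha B\rceil, \tag{1}$$
where $L_{(k)}(\theta)$ is the $k$-th smallest loss at $\theta$.

To *evaluate* a standardized bootstrap quantile consistently, any $B\to\infty$ suffices. *Training* on it is different. Neighbouring losses are about $1/(B\sqrt n)$ apart. Moving $\theta$ by its statistical error $n^{-1/2}$ changes their differences by only about $1/n$. Unless $B$ is at least of order $\sqrt n$, the ranking should therefore freeze near the optimum, so that the optimizer sees only one resample.

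We make this precise and describe what happens for larger $B$. The contributions are the following.

1. We derive the limit law of the minimizer of (1) below, at, and above the threshold $B\asymp\sqrt n$ (Theorem 4.2).
2. We show that in the isotropic limit problem with $p$ parameters the threshold moves to $B\asymp\sqrt n/p$ (Proposition 4.3). We also show that averaging $m$ neighbouring ranks divides the extra variance by $m$ (Proposition 4.4).
3. We show that the median-of-means minimizer with $N$ observations and $1\ll B\ll N^{2/3}$ blocks has error of exact order $\min\{\sqrt{B/N},N^{-1/3}\}$ (Corollary 4.5).

## 2 Related Work

### 2.1 Bootstrap and Robust Objectives

Hall [1986] showed that a fixed number of resamples does little harm to the coverage of bootstrap confidence intervals. Wu et al. [2018] proved consistency of posterior quantile optimization and asymptotic normality of its objectives and optimal values. Their objective, like that of Duchi and Namkoong [2019], is approximately a mean plus a multiple of a standard deviation. Tian et al. give a similar interpretation of (1) as $B\to\infty$. None of these results describes the minimizer when the quantile is computed from finitely many draws.

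### 2.2 Minimizing an Order Statistic

Least median of squares has cube-root asymptotics [Kim and Pollard, 1990], and our third regime follows Kim and Pollard's method. In their setting the ranked functions have a fixed distribution. Ours concentrate as $n$ grows, which creates the other two regimes. They also have a discrete, data-dependent distribution.

Lecué et al. [2020] proved slow-rate upper bounds for median-of-means minimizers and observed that fixed blocks trap gradient descent. Minsker [2020] proved $\sqrt N$-asymptotic normality when the median is replaced by a smooth Huber-type estimator, and left the actual median open. Corollary 4.5 settles that case for the direct minimizer, under our smoothness assumptions.

In dimension one, our critical process is the tagged particle of Harris [1965] and Spitzer [1969]. The construction of a Brownian field from random hyperplanes is due to Chentsov [1957].

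### 2.3 Comparison of the Regimes

Table 1: Distance between the finite-$B$ and $B=\infty$ models, in fixed dimension.

| Resamples | Order of the distance | Limit law |
|---|---|---|
| $1\ll B\ll\sqrt n$ | $n^{-1/2}$ | Gaussian, not depending on $B$ |
| $B\asymp\sqrt n$ | $n^{-1/2}$ | Argmin of a quadratic plus a Poisson level |
| $B\gg\sqrt n$ | $(nB)^{-1/3}$ | Argmin of a quadratic plus a Brownian field |

## 3 Method

**Settings.** The training points $(X_i,Y_i)$, $i\le n$, are i.i.d. Here $X$ contains the features to be balanced, and $Y$ contains the label and any other features. The test mean $\tilde\mu$ is treated as fixed, and $\bar X=X-\tilde\mu$. Point $i$ has loss $l_i(\theta)=l(\theta;X_i,Y_i)$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^p$.

Resample $b$ has size $n$ and contains $N_i^{(b)}$ copies of point $i$. Its empirical likelihood weights and its loss are
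$$w_i^{(b)}=\frac{N_i^{(b)}}{n(1+\lambda_b^T\bar X_i)},\qquad \sum_iw_i^{(b)}\bar X_i=0,\qquad L_b(\theta)=\sum_iw_i^{(b)}l_i(\theta).$$
If there is no solution with positive weights on the resample, we put $\lambda_b=0$. In either case the weights sum to one. Setting all counts to one gives $\lambda_*$, $w_i^*$ and $L_*$.

The resamples are drawn once, and $\alpha\in(0,1)$ is fixed. We compare three global minimizers:

- $\hat\theta_B$ minimizes (1).
- $\hat\theta_\infty$ minimizes the exact $\alpha$-quantile of $L_1(\theta)$ given the data.
- $\hat\theta_*$ minimizes $L_*$.

**Assumption 1.** $X$ is bounded and has nonsingular covariance. For some $\lambda_0$, the function $\omega=1/(1+\lambda_0^T\bar X)$ is positive and bounded, and $\mathbb E[\omega\bar X]=0$.

The population objective is $R(\theta)=\mathbb E[\omega l(\theta)]$. It is the test risk when $\omega$ is the true density ratio.

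**Assumption 2.** The loss and its first four $\theta$-derivatives are uniformly bounded. $R$ has a unique minimizer $\theta_0$, which is interior, and $H=\nabla^2R(\theta_0)\succ0$. The residual $\psi$ of $\omega\,(l(\theta_0),\nabla l(\theta_0))$ after linear regression on $(1,\omega\bar X)$ satisfies
$$\operatorname{Cov}\psi=\begin{pmatrix}\sigma^2&\gamma^T\\ \gamma&\Sigma\end{pmatrix}\succ0 .$$

**Assumption 3.** There are $c>0$ and a closed ball $\Theta_0$ around $\theta_0$ such that, for all $t\in\mathbb R$ and $\theta\in\Theta_0$,
$$\big|\mathbb E[e^{itl(\theta)}\mid X]\big|\le e^{-c\min(t^2,1)}\quad\text{a.s.}$$

This is a conditional Cramér condition in the spirit of Bai and Rao [1991]. It holds for squared loss when the noise $\varepsilon$ is bounded, independent of the features, and has a density. Indeed, the laws of $(\varepsilon+a)^2$ with $a$ in a compact interval form an $L^1$-compact family of densities.

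## 4 Theory

Assumptions 1–3 are in force, and $B=B_n$ is at most polynomial in $n$. Let $\phi$ and $z_\alpha$ be the standard normal density and $\alpha$-quantile, and put
$$\Gamma=\Sigma-\gamma\gamma^T/\sigma^2,\qquad f=\phi(z_\alpha)/\sigma,\qquad \rho_n=fB/\sqrt n .$$

### 4.1 The Phase Transition

With infinitely many resamples, the method acts as a standard deviation penalty.

**Proposition 4.1.** We have $\sqrt n(\hat\theta_*-\theta_0)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$, and $\sqrt n(\hat\theta_\infty-\hat\theta_*)\to-z_\alpha H^{-1}\gamma/\sigma$ in probability.

Two random functions on $\mathbb R^p$ describe finite $B$. Let $\dots<x_{-1}<x_0=0<x_1<\cdots$ have independent exponential gaps of rate $\rho$, and independently let $g_j$ be i.i.d. $\mathcal N(0,\Gamma)$. Define the *Poisson level*
$$M_\rho(v)=\lim_{J\to\infty}\operatorname{median}\{x_j+g_j^Tv:|j|\le J\}.$$
Let $W$ be the continuous centered Gaussian field with $W(0)=0$ and
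$$\mathbb E\{W(v)-W(v')\}^2=\sqrt{2/\pi}\,|\Gamma^{1/2}(v-v')| .$$
Set
$$V_\rho=\arg\min_v\{\tfrac12v^THv+M_\rho(v)\},\qquad U=\arg\min_v\{\tfrac12v^THv+W(v)\}.$$
The proof shows that these objects are almost surely well defined.

**Theorem 4.2.** The following limits hold conditionally on the data, in probability.

(i) If $\rho_n\to0$, then with probability tending to one, $\hat\theta_B$ is exactly the minimizer of one of the losses $L_b$. If also $B\to\infty$, then
$$\sqrt n(\hat\theta_B-\hat\theta_\infty)\Rightarrow\mathcal N(0,H^{-1}\Gamma H^{-1}).$$
For fixed $B$, the limit has the additional independent term $(z_\alpha-\zeta)H^{-1}\gamma/\sigma$, where $\zeta$ is the $k$-th smallest of $B$ independent standard normals.

(ii) If $\rho_n\to\rho\in(0,\infty)$, then $\sqrt n(\hat\theta_B-\hat\theta_\infty)\Rightarrow V_\rho$.

(iii) If $\rho_n\to\infty$, then $(fnB)^{1/3}(\hat\theta_B-\hat\theta_\infty)\Rightarrow U$.

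In particular, $\hat\theta_B-\hat\theta_\infty=o_P(n^{-1/2})$ if and only if $B/\sqrt n\to\infty$.

**Remark 4.1.** Suppose $\gamma=0$, as in well-specified least squares with symmetric noise. Then $\hat\theta_\infty$ is asymptotically equivalent to $\hat\theta_*$, but every $B=o(\sqrt n)$ gives
$$\sqrt n(\hat\theta_B-\theta_0)\Rightarrow\mathcal N(0,\,2H^{-1}\Sigma H^{-1}).$$
The limit of the scaled excess risk $n\{R(\cdot)-R(\theta_0)\}$ is therefore doubled. To first order, $B=n^{0.49}$ resamples do no better than one.

### 4.2 The Effect of Dimension

Take $H=\Sigma=I_p$ and $\gamma=0$. The scaled sampling error has squared norm about $p$, so $|V_\rho|^2/p$ measures the relative cost of finite $B$.

**Proposition 4.3.** Let $p\to\infty$ and $\rho=\rho(p)$. The following limits hold in probability.

(i) If $p\rho\to0$, then $|V_\rho|^2/p\to1$.

(ii) If $1/p\ll\rho\ll p$, then $\sqrt{p\rho}\;|V_\rho|^2/p\to2\sqrt2/3$.

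The doubling thus fades when $B$ passes $\sqrt n/(pf)$. This is a statement about the limit law, so $n\to\infty$ is taken before $p\to\infty$.

### 4.3 Averaging Neighbouring Ranks

**Proposition 4.4.** Fix $m$, and let $m\le B=o(\sqrt n)$. Let $\hat\theta_{B,m}$ minimize the average of $m$ consecutive order statistics that include $L_{(k)}$. If $B\to\infty$ or $\gamma=0$, then conditionally on the data, in probability,
$$\sqrt n(\hat\theta_{B,m}-\hat\theta_\infty)\Rightarrow\mathcal N(0,\,m^{-1}H^{-1}\Gamma H^{-1}).$$

The factor $2$ in Remark 4.1 becomes $1+1/m$, with no additional resampling.

### 4.4 Median-of-Means Minimizers

Split $N=nB$ i.i.d. observations into $B$ blocks of size $n$. Let $\hat\theta_{\rm MOM}$ minimize the $\lceil B/2\rceil$-th smallest block mean of the loss. Here take $\omega=1$ and $\alpha=1/2$, and let $\psi$ be the centered version of $(l(\theta_0),\nabla l(\theta_0))$. Impose Assumption 2, and Assumption 3 without conditioning on $X$.

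**Corollary 4.5.** If $B\to\infty$ and $B=o(n^2)$, the three limits of Theorem 4.2 hold, unconditionally, for $\hat\theta_{\rm MOM}-\theta_0$. The error has exact order $\min\{\sqrt{B/N},N^{-1/3}\}$, so the estimator is not $\sqrt N$-consistent.

## 5 A Worked Example

We report no experiments. The numbers below are computed from the limit laws.

Let $l=(Y-\theta)^2$, with $Y-\theta_0$ uniform on $[-1,1]$ and independent of $X$. Then $H=2$, $\gamma=0$, $\Sigma=\frac43\mathbb E\omega^2$ and $\sigma^2=\frac4{45}\mathbb E\omega^2$. By Brownian scaling, $U$ is $(2\Sigma/\pi)^{1/6}$ times a Chernoff variable, whose variance is about $0.2636$ [Groeneboom and Wellner, 2001].

Take $\alpha=0.9$ and put $n_{\rm eff}=n/\mathbb E\omega^2$. In regime (iii), the ratio of Monte Carlo variance to sampling variance is about
$$1.07\,(\sqrt{n_{\rm eff}}/B)^{2/3}.$$
Bringing it down to 10% takes $B\approx35\sqrt{n_{\rm eff}}$. By Proposition 4.4, averaging ten ranks out of $B=40$ gives the same asymptotic ratio.

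## 6 Conclusion

In fixed dimension, training on a bootstrap quantile reproduces the ideal model exactly when $B\gg\sqrt n$. With $B\ll\sqrt n$ it selects one resample and inherits its noise, most of which can be removed by averaging neighbouring ranks.

These results concern global minimizers of smooth bounded losses with resamples drawn once. They do not cover overparameterized networks, or losses that are discrete given the balanced features. They therefore make no direct claim about the classification experiments of Tian et al.

## References

Z. D. Bai and C. R. Rao. Edgeworth expansion of a function of sample means. *Annals of Statistics*, 19, 1991.

N. N. Chentsov. Lévy Brownian motion for several parameters and generalized white noise. *Theory of Probability and Its Applications*, 2, 1957.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

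J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20, 2019.

P. Groeneboom and J. A. Wellner. Computing Chernoff's distribution. *Journal of Computational and Graphical Statistics*, 10, 2001.

P. Hall. On the number of bootstrap simulations required to construct a confidence interval. *Annals of Statistics*, 14, 1986.

T. E. Harris. Diffusion with "collisions" between particles. *Journal of Applied Probability*, 2, 1965.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

G. Lecué, M. Lerasle, and T. Mathieu. Robust classification via MOM minimization. *Machine Learning*, 109, 2020.

S. Minsker. Asymptotic normality of robust risk minimizers. arXiv:2004.02328, 2020.

F. Spitzer. Uniform motion with elastic collision of an infinite particle system. *Journal of Mathematics and Mechanics*, 18, 1969.

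P. Tian, H. Sha, J. Wu, Y. He, and P. Cui. Towards better generalization on test data with distributional uncertainty. Manuscript.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996. Cited as [VW].

D. Wu, H. Zhu, and E. Zhou. A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics. *SIAM Journal on Optimization*, 28, 2018.

# Supplementary Material

Section A proves a local limit theorem for the reweighted bootstrap. Section B proves the results of Section 4. We write $\mathbb P^*,\mathbb E^*$ for conditioning on the data, and positive constants $c,C$ may change between lines.

We use three standard tools from [VW].

- **Maximal inequality** (Theorem 2.14.1). For a VC class with envelope $\bar\chi$ and at most $B$ i.i.d. observations, the expected supremum of the centered sums is at most $C(B\,\mathbb E\bar\chi^2)^{1/2}$.
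- **Functional central limit theorem** (Section 2.11). Consider centered sums of independent terms over classes of bounded VC dimension with a compact index set. They converge to a Gaussian process if the envelopes tend uniformly to zero, their second moments have bounded sum, and the covariances converge uniformly to a continuous limit.
- **Argmin theorem** (Theorem 3.2.2). If processes converge in law, locally uniformly, to a continuous process with a unique minimizer, then any tight sequence of minimizers converges in law to that minimizer.

## A Local Limit Theorem

Put $Z_b=\sqrt n(L_b-L_*)$ and $A_b=\max_{0\le j\le3}\sup_\Theta\|\nabla^jZ_b\|$. We drop $b$ for a generic resample.

**Lemma A.1.**

(a) $\mathbb P(A>t)\le Ce^{-ct^2}$. Outside an event of probability $Ce^{-cn}$, all denominators $1+\lambda_b^T\bar X_i$ and $1+\lambda_*^T\bar X_i$ lie in $[c,C]$.

(b) $L_*$ and its first two derivatives converge uniformly in probability to those of $R$, and $\sqrt n(\hat\theta_*-\theta_0)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$.

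(c) Conditionally on the data, $(Z(\theta_0),\nabla Z(\theta_0))\Rightarrow\mathcal N(0,\operatorname{Cov}\psi)$ in probability.

*Proof.* Choose a ball $\Lambda$ around $\lambda_0$ on which $c\le1+\lambda^T\bar X\le C$. Consider the coordinates of
$$\bar X\bar X^T,\qquad \frac{\bar X}{1+\lambda^T\bar X},\qquad\frac{\nabla^jl(\theta)}{1+\lambda^T\bar X}\qquad(\lambda\in\Lambda,\ \theta\in\Theta,\ j\le3).$$
This class is bounded and Lipschitz in a finite-dimensional parameter. Let $P,P_n,P_b$ be the population, sample and resample laws. Put $S=\sqrt n(\|P_n-P\|+\|P_b-P_n\|)$, with suprema over the class. Dudley's bound and the bounded differences inequality give $\mathbb P(S>t)\le Ce^{-ct^2}$.

Suppose $S\le c\sqrt n$ with $c$ small. Then $\lambda\mapsto P_b\log(1+\lambda^T\bar X)$ is uniformly strongly concave on $\Lambda$, and its gradient at $\lambda_0$ is $O(S/\sqrt n)$. Hence $|\lambda_b-\lambda_0|\le CS/\sqrt n$, and likewise for $\lambda_*$. This gives $A\le CS$. If instead $S>c\sqrt n$, then $A\le C\sqrt n\le CS$, because the weights are probability vectors. This proves (a) and the uniform convergence in (b).

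Linearizing the equation for $\lambda$ shows that the reweighted mean of a bounded function $h$ has influence function
$$\omega h-\mathbb E[\omega h]-\mathbb E[\omega^2h\bar X]^T\,\mathbb E[\omega^2\bar X\bar X^T]^{-1}\omega\bar X .$$
This is the regression residual in Assumption 2. The ordinary and bootstrap central limit theorems now give $\sqrt n\nabla L_*(\theta_0)\Rightarrow\mathcal N(0,\Sigma)$ and (c). Expanding $\nabla L_*(\hat\theta_*)=0$ completes (b). ∎

We need to resolve the discrete bootstrap law at scale $1/B$. For the proof only, let $\xi$ be an independent standard normal and put
$$\tau=e^{-\sqrt n},\qquad T(\theta)=Z(\theta)+\tau\xi,\qquad D(\theta)=(\nabla Z(\theta),\nabla^2Z(\theta)).$$
For $u$ in the complex unit ball, let $\kappa_n(x,\theta,u)$ be the density of the measure $\mathbb E^*[1\{T(\theta)\in dx\}e^{u\cdot D(\theta)}]$.

**Lemma A.2.** The supremum of $|\kappa_n|+|\partial_x\kappa_n|$ over $x\in\mathbb R$, $\theta\in\Theta_0$ and $|u|\le1$ is $O_P(1)$. Uniformly over $x$, over $|\theta-\theta_0|\le n^{-1/5}$, and over real $u=(u_1,0)$ in the unit ball,
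$$\kappa_n(x,\theta,u)=\sigma^{-1}\phi(x/\sigma)\exp\{xu_1^T\gamma/\sigma^2+u_1^T\Gamma u_1/2\}+o_P(1). \tag{2}$$

*Proof.* Let $\Phi(t,\theta,u)=\mathbb E^*e^{itZ+u\cdot D}$. Using primes for a second independent resample,
$$|\Phi|^2=\mathbb E^*\exp\{it(Z-Z')+u\cdot D+\bar u\cdot D'\}.$$
Let $\mathcal G$ be generated by the $X_j$ and both count vectors. The weights are $\mathcal G$-measurable, since they do not involve the $Y_j$. Given $\mathcal G$, the exponent is therefore a sum of independent terms $is_jl_j+\beta_j\cdot d_j$, where $d_j=(\nabla l_j,\nabla^2l_j)$ and
$$s_j=t\sqrt n(w_j-w_j'),\qquad\beta_j=\sqrt n\{u(w_j-w_j^*)+\bar u(w_j'-w_j^*)\}.$$

Outside a $\mathcal G$-event of probability $Ce^{-cn}$, all denominators lie in $[c,C]$ and at least $cn$ indices have $(N_j,N_j')=(1,0)$. The second claim follows from bounded differences. For these indices, $|s_j|\asymp|t|/\sqrt n$ and $|\beta_j|\le C/\sqrt n$. With $\tilde d_j=d_j-\mathbb E[d_j\mid\mathcal G]$, Assumption 3 gives
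$$\begin{aligned}\big|\mathbb E[e^{is_jl_j+\beta_j\cdot\tilde d_j}\mid\mathcal G]\big|&\le\big|\mathbb E[e^{is_jl_j}\mid\mathcal G]\big|+\big|\mathbb E[(e^{is_jl_j}-1)\beta_j\cdot\tilde d_j\mid\mathcal G]\big|+C/n\\&\le1-c\min(s_j^2,1)+C\min(|s_j|,1)/\sqrt n+C/n\\&\le\exp\{-c\min(t^2/n,1)+C/n\}.\end{aligned} \tag{3}$$
By Jensen's inequality, undoing the centering costs a factor of at most $\mathbb E[e^{\operatorname{Re}\beta_j\cdot d_j}\mid\mathcal G]$. The same expression bounds the factor of every other index. The product of these expressions has expectation at most $\mathbb Ee^{C(A+A')}\le C$. The exceptional event contributes at most $Ce^{C\sqrt n-cn}$. Thus
$$\mathbb E|\Phi|^2\le Ce^{-c\min(t^2,n)}.$$

As a function of $(\theta,u)$, $\Phi$ is bounded by $K_t=C(1+|t|)\mathbb E^*e^{CA}$ and is $K_t$-Lipschitz. Let $r$ be the real dimension of its domain. Integrating over a ball of radius $\sup|\Phi|/(2K_t)$ around a maximizer gives $\sup|\Phi|^{r+2}\le CK_t^r\int|\Phi|^2$. By Hölder's inequality,
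$$\mathbb E\sup_{\theta,u}|\Phi|\le C(1+|t|)e^{-c\min(t^2,n)}. \tag{4}$$

Now use $\kappa_n=(2\pi)^{-1}\int e^{-itx-\tau^2t^2/2}\Phi\,dt$. By (4), the range $|t|>\sqrt n$ contributes $O_P(\tau^{-3}e^{-cn})=o_P(1)$ to $\kappa_n$ and $\partial_x\kappa_n$. The remaining range contributes $O_P(1)$.

For each fixed $t$, Lemma A.1 and the Lipschitz bound show that $\Phi$ converges to its Gaussian counterpart, uniformly over the $(\theta,u)$ in (2). The convergence holds in $L^1$ because $K_t$ is bounded in $L^2$. Dominated convergence, using (4), proves (2). ∎

From now on we fix a sequence of datasets along which the $O_P(1)$ quantities above, including $\mathbb E^*e^A$, are bounded and the $o_P(1)$ quantities tend to zero. This suffices, because such deterministic bounds hold on events of probability arbitrarily close to one.

## B Proofs of the Results

### B.1 Proof of Proposition 4.1

The first claim is Lemma A.1(b). Let $F(x,\theta)=\mathbb P^*(T(\theta)\le x)$, and let $\phi_\tau$ be the density of $\tau\xi$. Then
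$$\nabla_\theta F=-\mathbb E^*[\phi_\tau(x-Z)\nabla Z],$$
$$\nabla_\theta^2F=\partial_x\mathbb E^*[\phi_\tau(x-Z)\nabla Z\nabla Z^T]-\mathbb E^*[\phi_\tau(x-Z)\nabla^2Z].$$
These are $u$-derivatives of $\kappa_n$ and $\partial_x\kappa_n$ at $u=0$. By Cauchy's estimates, all first and second derivatives of $F$ are bounded on $\mathbb R\times\Theta_0$.

On the ball $|\theta-\theta_0|\le n^{-1/5}$, define $q(\theta)$ by $F(q(\theta),\theta)=\alpha$. By (2), $q\to\sigma z_\alpha$ and $\partial_xF(q,\theta)\to f$ uniformly. Implicit differentiation shows that $\nabla^2q$ is bounded and that
$$\nabla q(\theta)=\mathbb E^*[\nabla Z(\theta)\mid T(\theta)=q(\theta)]\to z_\alpha\gamma/\sigma .$$
Hence $\sqrt nL_*+q$ is $c\sqrt n$-strongly convex on the ball. Its minimizer $\theta^\circ$ is within $O(n^{-1/2})$ of $\hat\theta_*$, and it satisfies
$$\sqrt n\nabla L_*(\theta^\circ)=-\bar g,\qquad\bar g:=\nabla q(\theta^\circ). \tag{5}$$
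It follows that $\sqrt n(\theta^\circ-\hat\theta_*)\to-z_\alpha H^{-1}\gamma/\sigma$.

The exact quantile of $Z(\theta)$ is bounded on $\Theta$, since $|Z|\le A$. Thus $|\hat\theta_\infty-\hat\theta_*|=O(n^{-1/4})$, and $\hat\theta_\infty$ lies in the ball. There the exact quantile differs from $q$ by $O(\sqrt\tau)$, because $\mathbb P(|\tau\xi|>\sqrt\tau)\le\sqrt\tau$ and the density near $q$ is bounded below. Strong convexity gives $|\hat\theta_\infty-\theta^\circ|=O(\tau^{1/4})$. ∎

The last bound lets us replace $\hat\theta_\infty$ by $\theta^\circ$ in all remaining proofs.

### B.2 Proof of Theorem 4.2 and Proposition 4.4

**Step 1: reduction to hyperplanes.** Put $T_b=Z_b(\theta^\circ)+\tau\xi_b$ and $g_b=\nabla Z_b(\theta^\circ)-\bar g$. Let $Q(h)$ be the $k$-th smallest of the numbers $T_b+g_b^Th$.

Since $B$ is polynomial, all $A_b$ and $|\xi_b|$ are at most $\log^2n$ with probability tending to one. An order statistic of Lipschitz functions has the same Lipschitz bound. Comparison with $\hat\theta_*$ therefore gives
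$$\hat h:=\hat\theta_B-\theta^\circ,\qquad|\hat h|\le r_n:=C\log^2n/\sqrt n .$$
By Taylor's theorem and (5), uniformly for $|h|\le r_n$,
$$\sqrt n\{L_{(k)}(\theta^\circ+h)-L_*(\theta^\circ)\}=\tfrac12\sqrt n(1+o(1))h^THh+Q(h)+O(\tau\log^2n). \tag{6}$$
Let $\hat x=Q(0)$. For radii $r$ bounded below by a negative power of $n$, comparison with $h=0$ shows that
$$r/2<|\hat h|\le r\quad\Longrightarrow\quad\inf_{|h|\le r}Q(h)<\hat x-c\sqrt n\,r^2. \tag{7}$$

Give the label $0$ to the resample attaining $\hat x$. The variable $F(\hat x,\theta^\circ)$ is $\mathrm{Beta}(k,B-k+1)$. We may thus condition on values of $\hat x$ that are bounded and, when $B\to\infty$, satisfy $\hat x=q(\theta^\circ)+O(B^{-1/2})$.

Condition also on which resamples lie below $\hat x$. The pairs $(T_b,g_b)$ are then independent. There are $k-1$ of them conditioned on $T<\hat x$, one on $T=\hat x$, and $B-k$ on $T>\hat x$.

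Let $f_n$ be the density of $T$. Lemma A.2 gives
$$\sup_y f_n(y)\,\mathbb E^*[e^{c|g|}\mid T=y]\le C. \tag{8}$$
It also gives, whenever $y_n\to\sigma z$,
$$f_n(y_n)\to\phi(z)/\sigma,\qquad(g\mid T=y_n)\Rightarrow\mathcal N((z-z_\alpha)\gamma/\sigma,\ \Gamma). \tag{9}$$
Applying Markov's inequality to (8) and integrating over $y$ yields, for $r>0$ and $s\ge0$,
$$\mathbb P^*(|T-\hat x|\le r|g|+s)\le C(r+s), \tag{10}$$
$$\mathbb P^*(\exists b:\ |T_b-\hat x|+s\le r|g_b|\ \mid\hat x)\le C(1+Br)e^{-cs/r}. \tag{11}$$
In (10), $(T,g)$ is a fresh pair. Conditioning it to lie on either side of $\hat x$ changes only the constant.

**Step 2: tightness when $\rho_n=O(1)$.** If $Q(h)<\hat x-s$, then some $b$ with $T_b\ge\hat x$ has $T_b+g_b^Th<\hat x-s$. By (7) and (11), the shell with $r=2^j/\sqrt n$ has probability at most $C2^je^{-c2^j}$. These bounds are summable, so $\sqrt n\hat h$ is tight.

**Step 3: part (i) and Proposition 4.4.** Fix $K$. By (10), the expected number of $b\ne0$ with
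$$|T_b-\hat x|\le K(|g_b|+|g_0|+1)/\sqrt n$$
is $O(\rho_n)$. The linearization and smoothing errors in each $Z_b$ are $o(n^{-1/2})$ on $|h|\le K/\sqrt n$. So with probability tending to one, $L_{(k)}=L_0$ throughout that ball.

By tightness, $\hat\theta_B$ is a critical point of $L_0$ with probability tending to one. The function $L_0$ is uniformly close to $R$ and is strongly convex on a fixed neighbourhood of $\theta_0$. The critical point is therefore its global minimizer. By (6), $\sqrt n\hat h=-H^{-1}g_0+o_P(1)$. Now (9) gives both limits in (i), since $\hat x\Rightarrow\sigma\zeta$ when $B$ is fixed.

If an average of $m$ order statistics falls by $s$, then at least one of them does. Applying the preceding estimates to each rank gives tightness and freezes all $m$ ranks. The slope $g_0$ is then replaced by the average of $m$ slopes, which are independent given the $T_b$. By (9), this proves Proposition 4.4.

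**Step 4: part (ii).** Relabel the resamples by their rank relative to resample $0$, and put $x_j=\sqrt n(T_j-\hat x)$. By (9) and the Poisson limit for binomial point processes, the pairs $(x_j,g_j)_{|j|\le J}$ converge in law to those defining $M_\rho$, for each $J$.

Fix $K$. By (11), with probability tending to one as $s\to\infty$, uniformly in $n$, every $j$ satisfies
$$K|g_j|<s+|x_j|/2 .$$
On this event and for $|v|\le K$, planes with $j\ge0$ stay above $-s$, and planes with $j\le0$ stay below $s$. Planes with $|x_j|>4s$ stay outside $[-s,s]$, on their original side. Once $x_J>4s$ and $x_{-J}<-4s$, the median of the central $2J+1$ planes therefore equals $\sqrt n\{Q(v/\sqrt n)-\hat x\}$.

The same estimates hold for the Poisson planes. They show that the medians defining $M_\rho$ stabilize on compact sets, and that $\sqrt n\{Q(\cdot/\sqrt n)-\hat x\}\Rightarrow M_\rho$ locally uniformly. The shell bound and Borel–Cantelli show that $\frac12v^THv+M_\rho(v)\to\infty$ as $|v|\to\infty$.

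It remains to prove uniqueness. At a minimizer, let $S$ be the set of planes whose value equals $M_\rho$. Almost surely $|S|\le p+1$ and their slopes are affinely independent. On the affine set where these planes agree, $M_\rho$ locally equals their common value. By Lagrange duality, the minimum is
$$c_S=\max_{\sum_{j\in S}a_j=1}\Big\{\sum_{j\in S}a_jx_j-\tfrac12\Big|H^{-1/2}\sum_{j\in S}a_jg_j\Big|^2\Big\}.$$
Given the slopes, $c_S$ is a polynomial in $(x_j)_{j\in S}$. Its gradient is the maximizing $a$, which ranges over the whole hyperplane $\sum a_j=1$. Thus $c_S$ depends on every $x_j$ with $j\in S$.

For $S\ne S'$, the polynomial $c_S-c_{S'}$ is consequently nonzero. It is invariant under a common shift of the $x_j$, so it stays nonzero when $x_0=0$. Any finitely many other $x_j$ have a joint density, so the countably many values $c_S$ are almost surely distinct. Two minimizers must then have the same $S$, and they coincide by strict convexity. Equation (6) and the argmin theorem give (ii).

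**Step 5: part (iii).** Put $\delta=(fnB)^{-1/3}$ and $a=\rho_n^{1/3}\to\infty$. Then $fB\delta=a^2$ and $\sqrt n\,\delta=1/a$. Define
$$\Delta(h,s)=\#\{b:T_b+g_b^Th\le\hat x+s\}-k,$$
so that $Q(h)\le\hat x+s$ exactly when $\Delta(h,s)\ge0$. Up to an error of at most one, $\Delta$ is the sum over $b\ne0$ of
$$\chi_{h,s}(T,g)=1\{T+g^Th\le\hat x+s\}-1\{T\le\hat x\}.$$
These functions form a VC class, and (10) controls their envelopes.

*The mean.* We have $T+g^Th=T(\theta^\circ+h)-\bar g^Th+O(A|h|^2)$ and $\mathbb P^*(A>\log^2n)=o(1/B)$. Hence, for a fresh pair,
$$\mathbb E^*\chi_{h,s}=F(\hat x+s+\bar g^Th,\theta^\circ+h)-F(\hat x,\theta^\circ)+O(|h|^2\log^2n+1/B).$$
Expand $F$ using its bounded second derivatives. The coefficient of $s$ is $f_n(\hat x)\to f$. The coefficient of $h$ is $\bar g\,\partial_xF+\nabla_\theta F$. It vanishes at $(q(\theta^\circ),\theta^\circ)$, so at $(\hat x,\theta^\circ)$ it is $O(B^{-1/2})$.

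In the conditional mean of $\Delta$, the two sides of $\hat x$ receive the multipliers $(k-1)/F(\hat x,\theta^\circ)$ and $(B-k)/\{1-F(\hat x,\theta^\circ)\}$. Both equal $B+O(\sqrt B)$. Together with (10), this gives, for $s=o(1)$,
$$\mathbb E^*[\Delta(h,s)\mid\hat x]=fBs(1+o(1))+O(1+\sqrt B|h|+B|h|^2\log^2n). \tag{12}$$
The last term is $o(B\sqrt n\,r^2)$, uniformly for $|h|\le r$ and $\delta\le r\le2r_n$.

*Tightness.* Take $r=2^j\delta\le2r_n$ and $s=-c\sqrt n\,r^2=o(1)$. By (12), the mean of $\Delta(h,s)$ is at most $-cB\sqrt n\,r^2$ on $|h|\le r$. Apply the maximal inequality to each of the two conditional samples. By (7) and Markov's inequality, the shell has probability at most
$$\frac{C\{B(r+\sqrt n\,r^2)\}^{1/2}}{B\sqrt n\,r^2}\le C(2^{-3j/2}+2^{-j}).$$
Thus $\hat h/\delta$ is tight.

*The limit.* Take $h=\delta v$ and $s=\delta y/a$, with $(v,y)$ in a compact set. By (12), the mean of $\Delta/a$ tends to $y$. Substituting $T=\hat x+\delta t$ and using (9), with domination from (8), gives
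$$\frac B{a^2}\mathbb E^*(\chi_{h,s}-\chi_{h',s'})^2\to\int\mathbb P\big(1\{t+G^Tv\le0\}\ne1\{t+G^Tv'\le0\}\big)\,dt=\mathbb E|G^T(v-v')|,$$
where $G\sim\mathcal N(0,\Gamma)$. This holds along any convergent sequence of indices, and hence uniformly. The limit is the variance of $W(v)-W(v')$.

The squared means of the summands contribute $O(B\delta^2/a^2)=o(1)$. The envelopes are at most $1/a$, and their second moments have bounded sum by (10). The functional central limit theorem gives $\Delta/a\Rightarrow y-W(v)$. Monotonicity in $y$ then yields
$$(a/\delta)\{Q(\delta v)-\hat x\}\Rightarrow W(v)$$
locally uniformly.

After subtracting $\hat x$ and multiplying by $a/\delta=1/(\sqrt n\,\delta^2)$, the right side of (6) converges to $\frac12v^THv+W(v)$. This process tends to infinity and has nondegenerate increments, so its minimizer is unique [Kim and Pollard, 1990, Lemmas 2.5 and 2.6]. The argmin theorem gives (iii).

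Finally, $V_\rho\ne0$ almost surely, because $M_\rho(v)=g_0^Tv$ near zero. The last assertion of the theorem follows by passing to subsequences. ∎

### B.3 Proof of Proposition 4.3

All claims below hold with probability tending to one. With probability at least $1-2e^{-u^2/2}$, an $r\times p$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt r+u$ and, if $r\le p$, least singular value at least $\sqrt p-\sqrt r-u$ [Davidson and Szarek, 2001]. A union bound gives
$$\sum_{|j|\le J}(g_j^Tv)^2\le C(p+J)|v|^2\quad\text{for all }J\text{ and }v. \tag{13}$$

**Part (i).** Since $p\rho\to0$, there is $K\to\infty$ such that $|x_j|\ge Kp|j|$ for all $j$. By (13), $|g_j|^2\le C(p+|j|)$. Thus $\frac12|v|^2+x_j+g_j^Tv>0$ for all $v$ and all $j>0$.

We have $M_\rho(v)\ge\inf_{j\ge0}(x_j+g_j^Tv)$. At $v=-g_0$, no plane has crossed plane $0$, so the objective equals $-|g_0|^2/2$. Hence $V_\rho=-g_0$, and $|g_0|^2/p\to1$.

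**Part (ii).** Put $t=\sqrt{p/\rho}$. Then $t\to\infty$ and $1\ll\rho t\ll p$. For each $\epsilon>0$, the numbers of points in $(-s,0]$ and in $(0,s]$ are $\rho s(1+o(1))$, uniformly over $s\ge\epsilon t$. Applying (13) on dyadic ranges of $|x_j|$ gives, for $s\ge t$,
$$\#\{j:|g_j^Tv|\ge\tfrac12\max(s,|x_j|)\}\le C|v|^2(p/s^2+\rho/s). \tag{14}$$
By the definition of the median,
$$M_\rho(v)\le y\iff\#\{j>0:x_j+g_j^Tv\le y\}\ge\#\{j\le0:x_j+g_j^Tv>y\}. \tag{15}$$
Consequently, if $M_\rho(v)\le y$, then at least $\#\{j:-s<x_j\le0\}$ planes with $x_j>-s$ have value at most $y$.

Taking $y=-2s$ and using (14) gives
$$-M_\rho(v)\le C\{t+(t^2|v|^2)^{1/3}+|v|\}.$$
Comparison with $v=0$ shows that $|V_\rho|^2\le Ct$. We may therefore restrict to $|v|^2\le Ct$, where $-M_\rho(v)\le Ct$.

Fix a large $K$, and call a plane *near* if $|x_j|\le Kt$. By (14), at most $C\rho t/K$ of the other planes move by $|x_j|/2$ or more. There are $o(p)$ near planes, so all singular values of their slope matrix are $\sqrt p(1+o(1))$.

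For a lower bound, suppose $M_\rho(v)=-yt$ with $y>0$. By (15), at least $\rho t(y-C/K-o(1))$ near planes with $x_j>-yt$ have moved down by at least $x_j+yt$. The sum of squared displacements is smallest for the lowest such planes. Since $pt=\rho t^3$, this gives
$$|v|^2/t\ge\tfrac13(y-C/K)_+^3-o(1).$$

For an upper bound, take $y=\sqrt2$. Let $v$ be the minimum-norm solution of
$$g_j^Tv=-(x_j+yt)_+\qquad\text{for all $j$ with }-Kt\le x_j\le C't/K .$$
Then $|v|^2/t=\frac13(y+C'/K)^3+o(1)$, which is bounded by an absolute constant when $K\ge C'$. For $C'$ large, the lowered planes with $j>0$ outnumber the distant planes that rise above $-yt$. So $M_\rho(v)\le-yt$ by (15).

Let $K\to\infty$ and write $u=|v|^2/t$. The objective divided by $t$ is at least $u/2-(3u)^{1/3}-o(1)$, and the construction attains the minimum of this function up to $o(1)$. Its unique minimizer is $u=2\sqrt2/3$. Hence $|V_\rho|^2/t\to2\sqrt2/3$. ∎

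### B.4 Proof of Corollary 4.5

Let $L_b$ be the block means, and replace $L_*,\hat\theta_*,\mathbb P^*$ by $R,\theta_0,\mathbb P$. Lemma A.1 holds by the same empirical process bound and the ordinary central limit theorem. The function $\Phi$ is now a product of $n$ factors, each bounded by (3) with $s_j=t/\sqrt n$ and $\beta_j=u/\sqrt n$. Lemma A.2 follows, and Sections B.1 and B.2 give the three limits for $\hat\theta_{\rm MOM}-\theta^\circ$.

It remains to compare $\theta^\circ$ with $\theta_0$. Expand the logarithm of one factor to third order. For $|t|\le c\sqrt n$ and complex $|u|\le1$, this shows that $\Phi(t,\theta_0,u)$ differs from its Gaussian limit by at most $Cn^{-1/2}(1+|t|)^3e^{-ct^2}$. Larger frequencies are covered by (3). So at $\theta_0$, the error in (2) and its $u$-derivative at zero are $O(n^{-1/2})$.

The Berry–Esseen theorem gives $q(\theta_0)=O(n^{-1/2})$, and hence $\nabla q(\theta_0)=O(n^{-1/2})$. Since $\sqrt nR+q$ is $c\sqrt n$-strongly convex, $|\theta^\circ-\theta_0|=O(1/n)$. This is $o(n^{-1/2})$, and it is $o((nB)^{-1/3})$ because $B=o(n^2)$. ∎
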